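# Component averaging with predetermined relaxation parameters is worst-case optimal among local linear methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor, Gordon and Gordon proved that component averaging (CAV) converges for unit relaxation. We determine how fast it can be made to converge by relaxation parameters fixed in advance. We compare it with all local linear methods. In such a method the output is linear in the right-hand side, and each unknown is computed from the equations within $k$ communication rounds of it and from the absolute values of all matrix entries. Let $\sigma$ be the least nonzero singular value of the weighted matrix. For every $k$-round local linear method there are $k$ relaxation parameters that give CAV a worst-case error no larger, simultaneously for all $\sigma<1/\sqrt2$. If $k$ is not known, an explicit infinite sequence meets, within a factor of six, any monotone table of iteration counts for dyadic $\sigma$ and dyadic accuracies that local linear methods meet. For nondecreasing $\nu$, accuracy $2^{-\ell}$ is attainable in this class in $O(\nu(\ell)/\sigma)$ iterations, for all $\ell$ and without knowledge of $\sigma$, if and only if $\sum_\ell1/\nu(\ell)<\infty$. The bounds for CAV hold for consistent and inconsistent systems.

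*Keywords:* Component averaging; Relaxation parameters; Local algorithms; Lower bounds; Sparse systems

## 1. Introduction and motivation

Simultaneous projection methods suit a large sparse system $Ax=b$ because each step only exchanges information between an equation and the unknowns that occur in it. A prominent example is the component averaging (CAV) method of Censor, Gordon and Gordon [6],

$$x_j^{k+1}=x_j^k+\lambda_k\sum_{i=1}^m\frac{b_i-\langle a^i,x^k\rangle}{\sum_{l=1}^n s_l(a_l^i)^2}\,a_j^i,\qquad j=1,\dots,n. \tag{1.1}$$

Here $a^i$ is the $i$th row of $A$, and $s_l$ counts the nonzero entries of column $l$. Their main result [6, Theorem 4.1] covers (1.1) and a more general diagonal weighting scheme. It says that for $\lambda_k\equiv1$ the iterates converge to a minimizer of a proximity function $F$, even if the system is inconsistent. It gives no rate.

Censor and Elfving [5] extended convergence to $\epsilon\le\lambda_k\le2-\epsilon$. Jiang and Wang [12] let the parameters approach the ends of this range, and Qu, Wang and Jiang [17] gave necessary and sufficient conditions for convergence. Let $\sigma$ be the least nonzero singular value of the weighted matrix, defined in Section 2. With parameters in $(0,2)$, reducing the error by a factor $\varepsilon$ takes at least of order $\sigma^{-2}\log(1/\varepsilon)$ iterations in the worst case.

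Several faster schemes are known. Chebyshev parameters need $O(\sigma^{-1}\log(1/\varepsilon))$ iterations if $\sigma$ is given [21], and they can be ordered stably [1,13]. Conjugate gradients reach this count without knowing $\sigma$, but they compute global inner products. Semi-iterative methods [9] give $F(x^k)-\min F=O(k^{-2})$, and so do doubling sequences of Chebyshev parameters; see [1] and, most explicitly, He and Jiang [10, Lemma A.1]. Restart schemes handle an unknown condition number by searching over a logarithmic grid [18].

These results do not say what is best possible without global communication. One could change the weights in (1.1), give each unknown its own parameters, add memory, or let each processor solve the subsystem around it exactly. We show that no such change improves the worst case, provided it is local and linear in $b$ (Definition 2.2). Choosing $\lambda_k$ well is enough.

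1. Every $k$-round local linear method is matched by $k$ steps of CAV, with no loss in the worst-case error, for all $\sigma<1/\sqrt2$ at once (Theorem 5.1).
2. Consider a monotone table of iteration counts, indexed by dyadic values of $\sigma$ and $\varepsilon$. If local linear methods meet the table, then one explicit infinite relaxation sequence meets it within a factor of six. A counting condition decides which tables can be met up to a constant (Theorems 4.1 and 5.2).
3. In particular, one sequence solves every system in $O(\sigma^{-1}\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ iterations as $\varepsilon\to0$. No local linear method achieves $O(\sigma^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon))$ for all $\sigma$ and $\varepsilon$. This holds even on matrices with two nonzero entries per row and fourteen per column (Corollaries 4.1 and 5.1).

The lower bounds for matrix–vector algorithms [7,20] and for decentralized optimization [19] concern a single condition number. They do not detect the loss in item 3, and conjugate gradients show that this loss is absent from the matrix–vector model. To our knowledge, the reduction in item 1 and the resulting characterization for local methods are new.

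Several of our tools come from earlier work. The blocks of parameters in Section 3 use the ordering of Lebedev and Finogenov [13], in the form given in [10]. Interleaving blocks of all lengths is in the spirit of [15]. Lemma 5.4 is a version of the necessary condition of Ivanov and Totik [11] for fast decreasing polynomials. Averaging an algorithm into a univariate polynomial goes back to Minsky and Papert [16]. Signed graphs of large girth were used by Andoni, Krauthgamer and Pogrow [2] for lower bounds on computing one coordinate of a solution.

Section 2 recalls diagonal weighting and defines local linear methods. Section 3 constructs the relaxation sequence, and Section 4 analyzes its convergence. Section 5 proves optimality.

## 2. Diagonal weighting and local linear methods

Throughout, $A$ is a real $m\times n$ matrix with no zero row or column. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

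**Definition 2.1** ([6]). Matrices $G_i=\operatorname{diag}(g_{i1},\dots,g_{in})$, $i=1,\dots,m$, are *sparsity pattern oriented* (SPO) if $g_{ij}\ge0$, $\sum_iG_i=I$, and $g_{ij}=0$ exactly when $a^i_j=0$.

Given an SPO family, put

$$w_i=\Big(\sum_{j:\,g_{ij}\ne0}(a_j^i)^2/g_{ij}\Big)^{-1},\qquad D=\operatorname{diag}(w_1,\dots,w_m),\qquad K=A^{\mathrm T}DA .$$

The diagonal weighting algorithm [6, Algorithm 3.1] and its proximity function [6, Eq. (4.2)] can then be written as

$$x^{k+1}=x^k+\lambda_kA^{\mathrm T}D(b-Ax^k),\qquad F(x)=\sum_{i=1}^m w_i\big(b_i-\langle a^i,x\rangle\big)^2. \tag{2.1}$$

The *CAV weights*, $g_{ij}=1/s_j$ for $a_j^i\neq0$, give (1.1).

The following facts are standard. The Cauchy–Schwarz inequality gives $w_i\langle a^i,x\rangle^2\le\langle x,G_ix\rangle$, and summation over $i$ yields $0\preceq K\preceq I$. The minimizers of $F$ are the solutions of the consistent system $Kx=A^{\mathrm T}Db$. Let $x^*$ be the minimizer nearest to $x^0$, so that $x^0-x^*$ lies in the range of $K$. Then

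$$x^k-x^*=P_k(K)(x^0-x^*),\qquad P_k(t)=\prod_{i<k}(1-\lambda_it),$$

and $F(x)-F(x^*)=\langle x-x^*,K(x-x^*)\rangle$. If every positive eigenvalue of $K$ is at least $\sigma^2$, it follows that

$$\|x^k-x^*\|\le\max_{\sigma^2\le t\le1}|P_k(t)|\;\|x^0-x^*\|. \tag{2.2}$$

Without any assumption on the eigenvalues,

$$F(x^k)-F(x^*)\le\max_{0\le t\le1}tP_k(t)^2\;\|x^0-x^*\|^2. \tag{2.3}$$

We now define the competing methods. Two unknowns are *adjacent* if they occur in a common equation. For $k\geq1$, let $E_k(j)$ be the set of equations that contain an unknown at distance at most $k-1$ from unknown $j$.

**Definition 2.2.** A *$k$-round local linear method* assigns to each $A$ an $n\times m$ matrix $M(A)$ and returns $M(A)b$. We require, for every $j$, that

1. $M(A)_{ji}=0$ for $i\notin E_k(j)$;
2. row $j$ of $M(A)$ is unaffected by sign changes of entries of $A$ in equations outside $E_k(j)$.

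Its *worst-case error* is

$$R_M(\sigma)=\sup\{\|I-M(A)A\|:\ K\succeq\sigma^2I\}\in[0,\infty],$$

where $K$ is formed with the CAV weights.

Thus the method may use the whole sparsity pattern and the absolute values of all entries, and its computing power is unlimited. It is tested only on consistent systems with a unique solution.

Started at $x^0=0$, $k$ steps of (1.1) with predetermined parameters form such a method. So do $k$ steps of Cimmino's method, or of a semi-iterative or momentum version of either scheme with predetermined parameters. Another example computes $x_j$ from the minimum-norm least-squares solution of the subsystem $E_k(j)$. Conjugate gradients are neither local nor linear.

## 3. The relaxation sequence

A *word* is a finite list of parameters. Its polynomial is the product of the factors $1-\lambda t$ over its entries. A *segment* of a word is a run of consecutive entries. The *norm* of a word is the maximum modulus of its polynomial on $[0,1]$; the empty word has norm one.

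For $\lambda\ge1$ put $\lambda^\pm=2\lambda\pm2\sqrt{\lambda^2-\lambda}$. Then

$$\lambda^-+\lambda^+=\lambda^-\lambda^+=4\lambda,\qquad1<\lambda^-\le2\le\lambda^+<4\lambda. \tag{3.1}$$

Let $\omega_0(\lambda)=(\lambda)$, and let $\omega_h(\lambda)$ be $\omega_{h-1}(\lambda^-)$ followed by $\omega_{h-1}(\lambda^+)$. Our *blocks* are

$$B_1=(1,2),\qquad B_r=\omega_{r-1}(2)\quad(r\ge2).$$

Their lengths are $\beta_1=2$ and $\beta_r=2^{r-1}$ for $r\geq 2$, so $\beta_1+\dots+\beta_r=2^r$.

The order of the blocks is derived from the performance that we ask for.

**Definition 3.1.** A *table* is an array of positive integers $N(r,\ell)$, $r,\ell\ge1$, which is nondecreasing in each argument and has only finitely many entries below any bound. Its *load* is

$$W(k)=\sum_{(r,\ell):\,N(r,\ell)\le k}\beta_r .$$

A family $(M_k)_{k\ge1}$, in which $M_k$ is a $k$-round local linear method, *meets* $N$ if $R_{M_k}(2^{-r})\le2^{-\ell}$ whenever $k\ge N(r,\ell)$.

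The methods $M_k$ need not be related to one another, so a competitor may know the stopping time. For each $\ell$ with $N(1,\ell)\le k$, let $r_\ell(k)$ be the largest $r$ with $N(r,\ell)\le k$. Summing over these $\ell$ gives

$$W(k)=\sum_{\ell}2^{r_\ell(k)}. \tag{3.2}$$

**Algorithm 3.1** (*Diagonal weighting with scheduled relaxation*).

*Initialization:* Choose a table $N$ and any $x^0\in\mathbb R^n$. List the pairs $(r,\ell)$ by increasing $N(r,\ell)$, breaking ties first by $r$ and then by $\ell$. Replace each pair $(r,\ell)$ by the block $B_r$, and call the resulting sequence $\lambda_0,\lambda_1,\dots$.

*Iterative step:* Compute $x^{k+1}$ from $x^k$ by (2.1).

The parameters do not depend on the system, so each processor can generate them by itself. A step needs the same communication and the same vectors as a step with unit relaxation.

## 4. Convergence analysis

We begin with two lemmas on the blocks. They are essentially contained in [10, Lemma A.1], and we include their short proofs. Write $t=\sin^2\theta$ with $0\le\theta\le\pi/2$.

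**Lemma 4.1.** *Let $\lambda\ge1$. The polynomial of $\omega_h(\lambda)$ is $1-\lambda\sin^2(2^h\theta)$. Every proper prefix of $\omega_h(\lambda)$ has norm at most $1$, and every segment has norm at most $4^h\lambda$.*

**Proof.** We use induction on $h$, the case $h=0$ being immediate. Put $u=\sin^2(2^{h-1}\theta)$. By (3.1),

$$(1-\lambda^-u)(1-\lambda^+u)=1-4\lambda u(1-u)=1-\lambda\sin^2(2^h\theta).$$

The left half of the word has norm at most $1$, since $\lambda^-\le2$. A proper prefix of the word is either a proper prefix of the left half, or the whole left half followed by a proper prefix of the right half. This proves the second claim.

A segment within one half has norm at most $4^{h-1}\lambda^\pm\le4^h\lambda$. Any other segment consists of a segment of the left half and a prefix of the right half. Its norm is at most $4^{h-1}\lambda^-\cdot\lambda^+=4^h\lambda$. □

**Lemma 4.2.** *Every prefix of a block, including the whole block, has norm at most $1$. Every segment of $B_1$ has norm at most $1$, and for $r\geq2$ every segment of $B_r$ has norm at most $2\beta_r^2$. The polynomial $\Pi_r$ of the word $B_1B_2\cdots B_r$ satisfies*

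$$\sqrt t\,|\Pi_r(t)|\le2^{-r-1},\qquad0\le t\le1. \tag{4.1}$$

**Proof.** The polynomial of $B_1$ is $\cos^2\theta\cos2\theta$, and that of $B_r$, $r\ge2$, is $\cos(2^r\theta)$. The bounds on norms follow from Lemma 4.1. The doubling formula for the sine gives

$$\sin\theta\;\Pi_r(t)=2^{-r-1}\cos\theta\,\sin(2^{r+1}\theta),$$

which proves (4.1). □

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1 for any table, any system (consistent or not) and any SPO family.*

*(a) The sequence converges to $x^*$, and $\|x^k-x^*\|\le\|x^0-x^*\|$ for all $k$.*

*(b) If every positive eigenvalue of $K$ is at least $4^{-r}$, then*

$$\|x^k-x^*\|\le2^{-\ell}\|x^0-x^*\|\qquad\text{for all }k\ge W(N(r,\ell)).$$

*(c) For every $r\geq1$ and all $k\ge W(N(r,1))$,*

$$F(x^k)-F(x^*)\le4^{-r-1}\|x^0-x^*\|^2.$$

*(d) If an error $e^i$ is added to the $i$th iterate for each $i\ge1$, then $x^k$ changes by at most $2\sum_{i=1}^ki^2\|e^i\|$ in norm.*

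**Proof.** The word $(\lambda_0,\dots,\lambda_{k-1})$ consists of whole blocks and a prefix of one more block. Hence $|P_k|\le1$ on $[0,1]$ by Lemma 4.2, which gives the inequality in (a).

Let $k\ge W(N(r,\ell))$. The blocks of all pairs whose table entry is at most $N(r,\ell)$ have been completed by step $k$. By monotonicity of $N$, these include all pairs $(r',\ell')$ with $r'\le r$ and $\ell'\le\ell$. Thus $P_k$ is $\Pi_r^\ell$ times a polynomial bounded by one on $[0,1]$.

By (4.1), $|\Pi_r|\le1/2$ on $[4^{-r},1]$, so (2.2) gives (b). Taking $\ell=1$ and using (2.3) gives (c). For a given system, (b) applies with some $r$ and every $\ell$. This proves convergence.

The contribution of $e^i$ to $x^k$ is $\prod_{j=i}^{k-1}(I-\lambda_jK)e^i$. The word $(\lambda_i,\dots,\lambda_{k-1})$ is a segment of the block $B_r$ containing $\lambda_i$, followed by words of norm at most one. If $r=1$, its norm is at most one. If $r\ge2$, copies of $B_1,\dots,B_{r-1}$ precede this block, so $i\ge2^{r-1}=\beta_r$. The norm is then at most $2i^2$, and (d) follows. □

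For a concrete choice, put

$$\nu_*(\ell)=2^h(h+1)(h+2),\qquad h=\lfloor\log_2\ell\rfloor,\qquad N(r,\ell)=2^r\nu_*(\ell). \tag{4.2}$$

The block sequence then begins $B_1,B_2,B_3,B_1,B_1,B_4$. The first parameters are $1,\,2,\,4-2\sqrt2,\,4+2\sqrt2$.

**Corollary 4.1.** *Run Algorithm 3.1 with the table (4.2), and let $\sigma^2$ be the least positive eigenvalue of $K$. For every integer $\ell\ge1$,*

$$\|x^k-x^*\|\le2^{-\ell}\|x^0-x^*\|\qquad\text{whenever}\qquad k\ge\frac{2\ell(2+\log_2\ell)^2}{\sigma}.$$

*Moreover, $F(x^k)-F(x^*)\le4\|x^0-x^*\|^2/k^2$ for every $k\ge1$.*

**Proof.** For any table of the form $2^r\nu(\ell)$, (3.2) gives

$$W(k)\le k\sum_{\ell}1/\nu(\ell). \tag{4.3}$$

For $\nu_*$ the sum equals $\sum_{h\ge0}1/((h+1)(h+2))=1$.

Let $r\ge1$ be the least integer with $2^{-r}\le\sigma$. Then $2^r\le2/\sigma$, and $\nu_*(\ell)\le\ell(2+\log_2\ell)^2$. The first claim now follows from Theorem 4.1(b).

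For $k\ge4$, apply Theorem 4.1(c) with the largest $r$ such that $N(r,1)=2^{r+1}\le k$. Then $4^{-r-1}<4/k^2$. For $1\le k\le3$, we have $tP_k(t)^2\le t(1-t)^2\le4/27\le4/k^2$ on $[0,1]$. □

## 5. Comparison with all local linear methods

The matrix $I-M(A)A$ of a local linear method need not be a function of $K$. We show that its average over a suitable random system is nevertheless a polynomial of degree at most $k$ in a parameter that controls the spectrum.

### 5.1. Randomly signed systems

We use the graphs of Lubotzky, Phillips and Sarnak [14]. Whenever $d-1$ is a prime congruent to $1$ modulo $4$, there is a sequence of $d$-regular graphs whose number of vertices $n$ and whose girth tend to infinity, and whose adjacency matrices $Y$ satisfy

$$\big\|Y-\tfrac dn\mathbf 1\mathbf 1^{\mathrm T}\big\|\le2\sqrt{d-1}. \tag{5.1}$$

These are the nonbipartite graphs of [14]. The possible degrees are unbounded and include $d=14$. Limits $n\to\infty$ are taken along this sequence with $d$ fixed.

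Fix such a graph, an orientation of its edges, and $p\in[0,1]$. Choose the following signs independently:

- a uniform sign $z_u$ for each vertex $u$;
- a uniform sign $\rho_e$ for each edge $e$;
- a sign $\tau_e$ for each edge, equal to $-1$ with probability $p$.

The matrix $A$ has one column per vertex and one row per edge. The nonzero entries of the row $e=(u,v)$ are

$$a_u^e=\rho_ez_u,\qquad a_v^e=-\rho_e\tau_ez_v. \tag{5.2}$$

The CAV weights give $K=A^{\mathrm T}A/(2d)$. With $f_u=z_ux_u$ we have

$$\|Ax\|^2=\mathcal E(f),\qquad\text{where}\qquad\mathcal E(f)=\sum_{e=(u,v)}(f_u-\tau_ef_v)^2. \tag{5.3}$$

**Lemma 5.1.** *Let $M$ be a $k$-round local linear method, and let the girth exceed $2k$. Then*

$$Q_n(p)=\frac1n\,\mathbb E\,\big\langle z,(I-M(A)A)z\big\rangle$$

*is a polynomial in $p$ of degree at most $k$, and $Q_n(0)=1$.*

**Proof.** For an edge $e$ with endpoints $u,v$, taken in either order, (5.2) gives

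$$z_uz_v=-\tau_ea_u^ea_v^e,\qquad(Az)_e=a_u^ez_u(1-\tau_e). \tag{5.4}$$

Fix a vertex $j$. By the girth assumption, the edges of $T=E_k(j)$ form a tree. Let $\alpha$ be the list of the $2|T|$ nonzero entries in the rows of $T$.

Condition on $\tau$ and $z_j$. Then $\alpha$ is a function of $2|T|$ independent uniform signs, namely the $\rho_e$ with $e\in T$ and the $z_u$ at the vertices $u\ne j$ of $T$. Conversely, (5.4) and (5.2) recover these signs from $\alpha$, edge by edge outward from $j$. The correspondence is therefore a bijection. Hence $\alpha$ is uniformly distributed and independent of $\tau$, whatever the value of $p$.

Let $e\in T$, let $u$ be its endpoint nearer to $j$, and let $e_1,\dots,e_h$ be the path from $j$ to $u$, so that $h\le k-1$. Multiplying the first identity of (5.4) along this path and using the second gives

$$z_j(Az)_e=\chi(\alpha)\,(1-\tau_e)\,\tau_{e_1}\cdots\tau_{e_h},$$

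where the sign $\chi(\alpha)$ depends only on $\alpha$, $j$ and $e$. By Definition 2.2, $M(A)_{je}$ is also a function of $\alpha$. Therefore

$$\mathbb E\big[z_jM(A)_{je}(Az)_e\big]=c_{je}\cdot2p\,(1-2p)^h,$$

with $c_{je}$ independent of $p$. For $e\notin T$ we have $M(A)_{je}=0$. Summing over $j$ and $e$, and using $\|z\|^2=n$, proves the lemma. □

The next lemma shows that $p$ controls the least eigenvalue. Part (a) is asymptotically sharp for large degree and uses a splitting into large and small coordinates, as in [4]. Part (b) keeps the degree fixed and compares a vector with its signs, as in [3].

**Lemma 5.2.** *For fixed $d$ and $p$, each of the following holds with probability tending to one as $n\to\infty$.*

*(a) $K\succeq\big(\min\{p,\tfrac12\}-9d^{-1/6}\big)I$.*

*(b) If $d=14$ and $0<p\le1/4$, then $K\succeq(p/196)I$.*

**Proof.** (a) Let $S$ be the adjacency matrix with signs $\tau$, and put $X=S-(1-2p)Y$. Then $\mathcal E(f)=\langle f,(dI-S)f\rangle$ and $|X_{uv}|\le2Y_{uv}$.

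For $y,y'\in\{\pm1\}^n$, the number $\langle y,Xy'\rangle$ is a sum of $dn/2$ independent centered terms, each ranging over an interval of length at most $4$. By Hoeffding's inequality, it exceeds $3\sqrt d\,n$ with probability at most $e^{-9n/4}$. There are $4^n$ pairs $y,y'$. By a union bound and bilinearity, with probability tending to one,

$$\langle y,Xy'\rangle\le3\sqrt d\,n\qquad\text{for all }y,y'\in[-1,1]^n.$$

Assume this, and let $\|f\|=1$. Write $f=g+h$, where $g$ keeps the coordinates of modulus at most $d^{1/6}/\sqrt n$. Then $\langle g,Xg\rangle\le3d^{5/6}$. The vector $h$ has at most $nd^{-1/3}$ nonzero coordinates, so $\|h\|_1\le\sqrt n\,d^{-1/6}$. By (5.1),

$$\langle f,Xf\rangle-\langle g,Xg\rangle=\langle h,X(f+g)\rangle\le4\langle|h|,Y|f|\rangle\le4d^{5/6}+8\sqrt d .$$

Thus $\langle f,Xf\rangle\le15d^{5/6}$. Also by (5.1),

$$(1-2p)\langle f,Yf\rangle\le d\max\{1-2p,0\}+2\sqrt d .$$

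Together these give $\mathcal E(f)\ge2d\min\{p,\tfrac12\}-17d^{5/6}$, and (5.3) proves (a).

(b) Since $14-2\sqrt{13}>6$, (5.1) implies that every vector $y$, with mean $\bar y$, satisfies

$$\sum_{e=(u,v)}(y_u-y_v)^2\ge6\|y-\bar y\mathbf 1\|^2. \tag{5.5}$$

In particular, a set $U$ of at most $n/2$ vertices has an edge boundary $\partial U$ with $|\partial U|\ge2|U|$.

Put $\Delta_U=-\sum_{e\in\partial U}\tau_e$. Then

$$\mathbb E\,p^{-\Delta_U/2}\le(2\sqrt p)^{|\partial U|}\le(4p)^{|U|}.$$

By Markov's inequality, the probability that $\Delta_U\ge6pn$ for some such $U$ is at most

$$p^{3pn}(1+4p)^n\le(e^4p^3)^{pn}.$$

This tends to zero because $e^4<64$. The number $n_-$ of edges with $\tau_e=-1$ is binomial with mean $7pn$, so $n_-\ge6.5pn$ with probability tending to one. Every $g\in\{\pm1\}^n$ has the form $\pm(\mathbf1-2\cdot\mathbf1_U)$ with $|U|\le n/2$. Hence, with probability tending to one,

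$$\mathcal E(g)=4(n_--\Delta_U)\ge2pn\qquad\text{for all }g\in\{\pm1\}^n .$$

Assume this, and let $f$ be arbitrary. Choose $g\in\{\pm1\}^n$ with $f_u=g_u|f_u|$. Let $\mu$ be the mean of $|f|$, and put $h=f-\mu g$. Then $\|h\|=\||f|-\mu\mathbf1\|$ and $\|f\|^2=\mu^2n+\|h\|^2$.

Since $(f_u-\tau_ef_v)^2\ge(|f_u|-|f_v|)^2$, (5.5) gives $6\|h\|^2\le\mathcal E(f)$. Also $\mathcal E(h)\le28\|h\|^2$. Therefore

$$2pn\mu^2\le\mathcal E(\mu g)\le2\mathcal E(f)+2\mathcal E(h)\le12\,\mathcal E(f).$$

It follows that $\|f\|^2\le(6/p+1/6)\mathcal E(f)\le7\mathcal E(f)/p$. As $2d=28$, this proves (b). □

Call a pair $(p,\sigma)$, with $\sigma>0$, *typical for $d$* if $K\succeq\sigma^2I$ with probability tending to one. Let $R^d_M(\sigma)\le R_M(\sigma)$ be the worst-case error over matrices with entries $0,\pm1$ that have two nonzero entries per row and $d$ per column.

**Lemma 5.3.** *Let $M$ be a $k$-round local linear method. Suppose that, for some $\sigma_0$, we have $R^d_M(\sigma_0)<\infty$ and $(p,\sigma_0)$ is typical for $d$ for infinitely many $p$. Then there is a real polynomial $q$ of degree at most $k$, with $q(0)=1$, such that $|q(p)|\le R^d_M(\sigma)$ for every pair $(p,\sigma)$ typical for $d$.*

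**Proof.** Let $(p,\sigma)$ be typical, with $R=R_M^d(\sigma)<\infty$. Call $A$ *good* if $K\succeq\sigma^2I$. For good $A$, the variable

$$\xi=\langle z,(I-M(A)A)z\rangle/n$$

satisfies $|\xi|\le R$. We also need a bound on $\xi$ for the other matrices.

Each tree $E_k(j)$ has at most $V$ vertices, where $V$ depends only on $d$ and $k$. By the proof of Lemma 5.1, each sign pattern on its rows has probability at least $4^{-V}$. For large $n$, this exceeds the probability that $A$ is not good. So for every $A$ of the form (5.2) and every $j$, some good $A'$ agrees with $A$ on the rows in $E_k(j)$.

By Definition 2.2, the $j$th rows of $I-M(A)A$ and $I-M(A')A'$ coincide. This row has norm at most $R$ and at most $V$ nonzero entries. Hence $|\xi|\le R\sqrt V$ always, and

$$\limsup_{n\to\infty}|Q_n(p)|\le R .$$

In particular, the polynomials $Q_n$ are bounded at $k+1$ distinct points. A subsequence therefore converges coefficientwise, and its limit has the required properties. □

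### 5.2. A prescribed number of iterations

**Theorem 5.1.** *For every $k$-round local linear method $M$ there are positive parameters $\lambda_0,\dots,\lambda_{k-1}$, depending only on $M$, such that*

$$\max_{\sigma^2\le t\le1}|P_k(t)|\le R_M(\sigma)\qquad\text{for all }0<\sigma<1/\sqrt2. \tag{5.6}$$

*Consequently, for each such $\sigma$, the iteration (2.1) satisfies*

$$\|x^k-x^*\|\le R_M(\sigma)\|x^0-x^*\|$$

*for every $x^0$, every system (consistent or not) and every SPO family for which the positive eigenvalues of $K$ are at least $\sigma^2$.*

**Proof.** We may assume that $R_M(\sigma_0)<\infty$ for some $\sigma_0<1/\sqrt2$, since otherwise there is nothing to prove. For large $d$, Lemma 5.2(a) shows that $(p,\sigma_0)$ is typical for all $p\in[1/2,1]$. Lemma 5.3 gives polynomials $q_d$ of degree at most $k$, with $q_d(0)=1$, such that

$$|q_d(p)|\le R_M(\sigma)\qquad\text{whenever}\qquad0<\sigma^2\le\min\{p,\tfrac12\}-9d^{-1/6}.$$

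These polynomials are uniformly bounded on $[1/2,1]$. Hence a subsequence converges, as $d\to\infty$, to a polynomial $q$ of degree at most $k$ with $q(0)=1$. For $\sigma<1/\sqrt2$ we obtain $|q(p)|\le R_M(\sigma)$ on $(\sigma^2,1]$, and by continuity also at $p=\sigma^2$.

Factor $q(t)=\prod_i(1-t/\zeta_i)$ over the complex numbers. Take the numbers $1/|\zeta_i|$ as parameters, and add parameters equal to one if $\deg q<k$. For $t\ge0$ we have $|1-t/|\zeta_i||\le|1-t/\zeta_i|$. Thus $|P_k|\le|q|$ on $[0,1]$, which proves (5.6). The last assertion follows from (2.2). □

Theorem 5.1 also shows that the order $k^{-2}$ in Corollary 4.1 is optimal among local linear methods. Suppose that $M$ guarantees $F(M(A)b)\le\gamma^2\|x^*\|^2$ on consistent systems of full column rank, with the CAV weights. Then $R_M(\sigma)\le\gamma/\sigma$. By (5.6), the polynomial $uP_k(u^2)$ is bounded by $\gamma$ on $|u|\le1/\sqrt2$. Its derivative at zero is one, so Bernstein's inequality gives $\gamma^2\ge1/(2(2k+1)^2)$.

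### 5.3. All iterations at once

The parameters in Theorem 5.1 depend on $k$. To compare a whole family $(M_k)$ with a single infinite sequence, we need one more lemma.

**Lemma 5.4.** *Let $q$ be a polynomial of degree at most $k$ with $q(0)=1$, and let $r_1\ge\dots\ge r_L\ge1$ be integers. If $|q|\le2^{-\ell}$ on $[4^{-r_\ell},1]$ for each $\ell\le L$, then $\sum_{\ell\le L}2^{r_\ell}\le6k$.*

**Proof.** Put $t_0=4^{-r_1}$. Replace each zero $\zeta$ of $q$ by the point of $[t_0,1]$ nearest to $|\zeta|$. This does not increase $|1-t/\zeta|$ for $t\in[t_0,1]$. We may therefore assume that $q$ is a product of at most $k$ factors $1-\lambda t$ with $1\le\lambda\le1/t_0$. Then $|q|\le1$ on $[0,t_0]$, so on all of $[0,1]$

$$-\ln|q(t)|\ge(\ln2)\,\#\{\ell:\ t\ge4^{-r_\ell}\}. \tag{5.7}$$

Substitute $t=1/(1+y^2)$ and integrate over $y>0$. For $\lambda=1+c^2$ with $c\geq0$,

$$-\int_0^\infty\ln\Big|1-\frac{\lambda}{1+y^2}\Big|\,dy=\int_0^\infty\ln\Big(1+\frac1{y^2}\Big)dy-\int_0^\infty\ln\Big|1-\frac{c^2}{y^2}\Big|\,dy=\pi .$$

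Indeed, the first integral on the right equals $\pi$. For $c>0$ the second integrand has the continuous antiderivative

$$y\ln|1-c^2/y^2|+c\ln|(y+c)/(y-c)|,$$

which vanishes at $0$ and at $\infty$. Thus (5.7) yields

$$\pi k\ge\ln2\sum_\ell\sqrt{4^{r_\ell}-1}\ge\frac{\sqrt3\,\ln2}{2}\sum_\ell2^{r_\ell}.$$

Finally, $2\pi/(\sqrt3\ln2)<6$. □

We can now prove the main result.

**Theorem 5.2.** *Let $N$ be a table with load $W$.*

*(a) If some family of local linear methods meets $N$, then $W(k)\le6k$ for all $k$. Algorithm 3.1, run with the table $N$, then satisfies*

$$\|x^k-x^*\|\le2^{-\ell}\|x^0-x^*\|\qquad\text{for all }k\ge6N(r,\ell),$$

*for every $x^0$, every system (consistent or not) and every SPO family for which the positive eigenvalues of $K$ are at least $4^{-r}$.*

*(b) The following are equivalent:*

1. *some family of local linear methods meets an integer multiple of $N$;*
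2. *CAV with a single predetermined relaxation sequence meets an integer multiple of $N$;*
3. *$\sup_kW(k)/k<\infty$.*

**Proof.** (a) Fix $k$ with $W(k)>0$, and apply Theorem 5.1 to $M_k$. The resulting polynomial has modulus at most $2^{-\ell}$ on $[4^{-r_\ell(k)},1]$ for every $\ell$ occurring in (3.2). The numbers $r_\ell(k)$ are nonincreasing in $\ell$, so Lemma 5.4 gives $W(k)\le6k$. The error bound follows from Theorem 4.1(b).

(b) Theorem 4.1(b) shows that 3 implies 2, and 2 implies 1 because CAV is local and linear. Suppose that $cN$ is met. The load of $cN$ at $ck$ is $W(k)$, so part (a) gives $W(k)\le6ck$. Thus 1 implies 3. □

**Corollary 5.1.** *Let $\nu$ be a nondecreasing unbounded sequence of positive integers. CAV with a predetermined relaxation sequence meets an integer multiple of the table $2^r\nu(\ell)$ if and only if*

$$\sum_{\ell\ge1}\frac1{\nu(\ell)}<\infty .$$

*If the series diverges, no family of local linear methods meets such a multiple. This remains true if the error is measured only on matrices with entries $0,\pm1$ that have two nonzero entries per row and fourteen per column.*

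**Proof.** Sufficiency follows from (4.3) and Theorem 4.1(b).

For necessity, suppose that $(M_k)$ meets $c\,2^r\nu(\ell)$ on the stated matrices. Fix $L$ and $k\ge64c\,\nu(L)$. For $\ell\le L$, let $r_\ell\ge1$ be the largest integer with $c\,2^{r_\ell+5}\nu(\ell)\le k$. Then

$$R^{14}_{M_k}(2^{-r_\ell-5})\le2^{-\ell},\qquad2^{r_\ell}>\frac{k}{64c\,\nu(\ell)} .$$

For $4^{-r_\ell}\le t\le1$, Lemma 5.2(b) shows that $(t/4,\,2^{-r_\ell-5})$ is typical for $d=14$, because $4\cdot196<4^5$. Let $q$ be the polynomial of Lemma 5.3. Then $q(t/4)$ satisfies the hypothesis of Lemma 5.4, and so $\sum_{\ell\le L}1/\nu(\ell)\le384c$. Letting $L\to\infty$ completes the proof. □

Taking $\nu(\ell)$ of order $\ell\log(\ell+1)$ gives the impossibility statement in Section 1.

**Remark 5.1.** The matrices of image reconstruction are nonnegative, whereas (5.2) hides its information in signs. The lower bounds also hold on matrices with entries $0,1$, provided that row $j$ of the method is determined by the equations in $E_k(j)$, the dimensions and the column counts.

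To see this, we use a double cover, as in [8]. Given $A$ as in (5.2), let $\hat A$ have columns $(u,\pm1)$ and rows $(e,\pm1)$. For $e=(u,v)$, row $(e,\delta)$ has ones in the columns $(u,\delta a^e_u)$ and $(v,\delta a^e_v)$, and zeros elsewhere. Each column has $d$ ones.

On vectors that are odd in the second index, $\hat A$ acts as $A$. On even vectors it acts as the entrywise absolute value $|A|$, and (5.1) gives

$$|A|^{\mathrm T}|A|/(2d)=(dI+Y)/(2d)\succeq(\tfrac12-d^{-1/2})I .$$

So $\hat A$ inherits both bounds of Lemma 5.2.

Apply the given method to $\hat A$ with right-hand side $\hat b_{(e,\delta)}=\delta b_e$, and take the odd part of its output. This is a $k$-round local linear method for the matrices (5.2), with no larger relative error. The proofs above use the method only on those matrices, and only with $\sigma^2\le\frac12-d^{-1/2}$, so they apply unchanged.

## 6. Conclusions

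The iteration of Censor, Gordon and Gordon keeps its limit in the inconsistent case when unit relaxation is replaced by the sequence of Algorithm 3.1. The dependence of the iteration count on $\sigma$ can then be reduced from $\sigma^{-2}$ to $\sigma^{-1}$, at the cost of a slowly growing factor in the accuracy. No spectral estimate and no global inner product is needed.

Within the class of local linear methods, relaxation is all that the worst case requires. For $\sigma<1/\sqrt2$ it loses nothing when the number of iterations is prescribed. When that number is not prescribed, it loses at most a factor of six on any table.

These are worst-case statements, and other weights or local solvers may do better on a particular matrix. The lower bounds do not cover nonlinear methods. The iterates of Algorithm 3.1 stay within the initial distance of the limit, but their error need not decrease at every step. We have not tested the algorithm on reconstruction problems, and we do not know the best constant in Theorem 5.2(a).
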